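\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\term}[1]{\emph{#1}}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\title{Paired Bait: Detection with Many Honeytokens under Costly Fingerprinting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An intruder finds many credentials, some of which are monitored decoys. It can secretly check any of them at a positive cost, and it can keep using them until a decoy ends the intrusion. With one credential and a perfect test, the defender loses nothing by deterring the check. With many, that policy can be exponentially costly. Let $x$ be the intruder's loss from being caught divided by the price of a perfect test. As testing becomes cheap, the best design that deters it sacrifices $2^{(1+o(1))x}$ genuine credentials in expectation to reach any fixed detection probability in $(0,1)$. A defender with a plentiful supply of decoys can instead arrange credentials in correlated clusters that invite testing. It then attains any detection probability $T<1$ while sacrificing at most $2xT$, and no design sacrifices fewer than $(x-1)T$. For cheap tests, the clusters' excess over $xT$ is within a constant factor of the least possible. Detection probabilities near one, without this efficiency guarantee, can also be secured by a single deployment against every intruder in a compact family with unknown payoffs and unknown finite, costly, possibly imperfect tests.
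\end{abstract}

\section{Introduction}\label{sec:introduction}

When a receiver can pay to learn the truth, a sender can often do no better than to make learning unnecessary. Whatever the receiver would have discovered, the sender could have disclosed. That reasoning breaks down when the receiver acts repeatedly and one mistake ends the relationship. Free information about later opportunities gives the receiver more to lose, and a receiver with more to lose is more careful.

Honeytokens pose this problem. A honeytoken is a false credential that raises an alert when used, and an intruder may be able to recognise one beforehand by \term{fingerprinting} it. \citet{gans2026} solves the defender's information-design problem when the intruder considers a single object and can buy a perfect test. The optimal bait is diluted until checking is just unprofitable, so no check takes place. The chance of catching the intruder is then at most the price of the test divided by the intruder's loss from being caught. Cheap fingerprinting makes a single honeytoken nearly useless.

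An intruder who reaches a credential store sees many objects, however, and that analysis leaves search among them open. It is tempting to suppose that many small risks will add up to a large one. This paper asks whether they can be made to do so, and how many genuine resources must be lost along the way. The defender may correlate the states and appearances of any finite number of objects. The attacker may test and use them adaptively and in any order. Gains from genuine objects add up, and the first alert ends the intrusion.

Small independent risks do not add up. An attacker who expects to be caught before reaching an attractive object will verify that object and take it first. However many independent objects are deployed, the detection probability remains of the order of the testing cost. Correlation removes this ceiling, but at an enormous price if the defender continues to deter testing. The attacker can look for the first decoy on its intended route by binary search. To make that search unprofitable, the defender must hide the decoy behind exponentially many genuine objects. The exact exponent is obtained in the limit of cheap testing.

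The main result is that inviting the test reduces this exponential price to a linear one. Arrange the objects in pairs. Most pairs consist of two decoys, and just enough contain something genuine to make testing one member worthwhile. If that member proves genuine, its partner is just safe enough to use unchecked. Each pair is worth nothing to the attacker before it is tested, so the remaining pairs give the attacker nothing to protect. It takes the same small risk again and again. With enough pairs, detection is nearly certain, and the expected loss per detection is within about a factor of two of the least possible. Larger clusters remove that factor asymptotically when being caught is much more costly than forgoing one genuine object.

The difference is large at moderate parameter values. Suppose that using a genuine credential is worth one hundred tests to the attacker and that being caught costs the same amount. Independent objects catch the attacker with probability at most $1/99$. A design that deters testing and catches the attacker half the time loses more than $10^{21}$ genuine objects in expectation. Sixty thousand pairs catch it with probability above $0.95$ and lose fewer than $199$.

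These efficiency guarantees require knowledge of the attacker's parameters and a plentiful supply of decoys. Nearly certain detection requires neither. A single collection of pairs achieves it against every attacker in a compact family with finite, costly and possibly imperfect diagnostics, however ties are broken. Given enough objects, that collection can be created by appearances alone from an independently drawn stock with any interior share of decoys.

The starting point is the model of \citet{gans2026}, which builds on Bayesian persuasion \citep{kamenica2011}. The pairs combine its two indifference conditions: one between testing and leaving, and one between testing and unchecked use. The argument that a sender can pre-empt the receiver's learning is due to \citet{matyskova2023}, whose receiver acts once. Checking can occur in equilibrium when tests are imperfect \citep{bizzotto2020,gans2026}, or when disclosure is costly or receivers differ \citep{lukyanov2026}. The separation here arises with one known receiver, a perfect test and free disclosure. \citet{ely2020} and \citet{che2023} keep a receiver engaged by releasing information over time. The defender here communicates only once, and the attacker's own search supplies the timing.

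The attacker's problem is a relative of search with optional inspection \citep{doval2018}, with correlated boxes, repeated prizes and a risk of termination. In cybersecurity, \citet{pibil2012} give linear programs for honeypot games in which probing precedes an attack, and \citet{cai2011} study how many probes are needed to locate a honeynet. The weights used to prove the exponential bound adapt a standard technique for binary search with lies \citep{berlekamp1968,rivest1980}.

\section{Deployments and search}\label{sec:model}

Each object is genuine, $\mathsf G$, or a trap, $\mathsf D$. A \term{deployment} consists of a finite set of objects and a joint distribution of their state vector $\omega$ and a finite-valued appearance $s$. The appearance is everything the attacker sees without charge. The defender publicly commits to the deployment. Traps are free to install until Section~\ref{sec:robustness}, which fixes the distribution of states. Every impossibility result applies to that case as well.

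After seeing $s$, the attacker repeatedly chooses whether to test an object, use an object or leave. A test costs $k$, reveals the object's state and is invisible to the defender. Each object can be used once. Using a genuine object gives the attacker $A>0$ and costs the defender $L>0$. Using a trap costs the attacker $H>0$, gives the defender $B>0$ and ends the game. The attacker keeps earlier gains and maximises its expected undiscounted total. With one object this is the game in \citet{gans2026}, where $A=v-c$ and $H=c+\ell$.

Except in Theorem~\ref{thm:robust}, verification is assumed to be costly but relevant:
\begin{equation}
0<k<\bar k\triangleq\frac{AH}{A+H},
\qquad\text{so that}\qquad
m\triangleq\frac{k}{H}<1-\frac{k}{A}.
\label{eq:standing}
\end{equation}
For a single object, testing is strictly optimal when the trap probability lies between $m$ and $1-k/A$.

An \term{outcome} is a deployment together with a best response. Write $T$ for its alert probability and $G$ for the expected number of genuine objects used, so that the defender receives $BT-LG$. Let $G^*(T)$ be the infimum of expected compromise over outcomes whose alert probability is at least $T$. Any pair $(T,G)$ can be scaled down proportionally by replacing the deployment, with some probability, by one announced to contain only traps.

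\begin{proposition}\label{prop:benchmarks}
Suppose \eqref{eq:standing} holds.
\begin{enumerate}
\item Every outcome satisfies $G\geq(H/k-1)\,T$.
\item If the objects' states are independent conditional on each appearance, then, whatever their number, every best response satisfies
\[
T\leq\frac{k}{\min\{H,(1-m)A\}}.
\]
\end{enumerate}
\end{proposition}

\noindent A single object with trap probability $m$ attains the ratio in part (i), but only at $T=m$. Part (ii) shows that copying this bait, or any other independent design, leaves detection of order $k$. The question is whether correlation can raise $T$ towards one while keeping the ratio near $H/k$.

\section{The cost of deterring verification}\label{sec:deterrence}

Call a use \term{risky} if, given the attacker's information, the object is a trap with positive probability. An outcome is \term{screen-first} if no test follows a risky use on the equilibrium path. This class contains every outcome without testing. It also allows any amount of adaptive reconnaissance before the first risk is taken. Define $G^\circ(T)$ as $G^*(T)$ was defined, but over screen-first outcomes.

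For a positive integer $R$ with $k(1+1/R)<A$, let $\theta$ be the unique positive solution of
\begin{equation}
e^{\theta k(1+1/R)}+e^{-\theta A}=2.
\label{eq:theta}
\end{equation}
It exists and is unique because the left side is strictly convex, equals two at zero with negative slope, and is unbounded above.

\begin{theorem}\label{thm:barrier}
Suppose \eqref{eq:standing} holds.
\begin{enumerate}
\item Take $R$ and $\theta$ as above, $\eta\in(0,A]$, and a positive integer $n$ with
\begin{equation}
\ln n\leq\theta\bigl[(1-k/A)H-(R+2)k-\eta\bigr].
\label{eq:barrier-size}
\end{equation}
In every screen-first outcome, the probability that an alert occurs before $n$ genuine objects have been used is at most $k/\eta$. Hence $G\geq n(T-k/\eta)$.
\item For every $T\in(0,1)$, some outcome without testing has alert probability $T$ and
\[
G\leq\left\lceil 2^{1+H/k}\,\frac{T}{1-T}\right\rceil.
\]
\end{enumerate}
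Consequently, for fixed $A$, $H$ and $T\in(0,1)$,
\begin{equation}
\log_2G^\circ(T)=(1+o(1))\,\frac{H}{k}\qquad\text{as }k\downarrow0.
\label{eq:exponent}
\end{equation}
\end{theorem}

\noindent Once it has finished testing, the attacker works through a list. If genuine objects are likely to lie beyond the first trap, the attacker gains by verifying them and taking them early. If they are not, the list is nearly sorted, and about $\log_2n$ tests locate the first trap among $n$ positions. The proof combines these deviations into one search whose guarantee holds for every arrangement of traps. Part (ii) uses a sorted list so long that the search costs more than being caught.

\section{Bait that invites verification}\label{sec:clusters}

A \term{cluster} contains $r+1$ objects, where $r\geq1$. With probability $\lambda$ it is \term{live}, in which case its members are independently traps with probability $\mu$. Otherwise every member is a trap. The attacker sees which objects belong together, but not which clusters are live.

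For a pair, set $\mu=m$ and choose $\lambda$ so that
\begin{equation}
\Prb(\mathsf G,\mathsf G)=p(1-m),
\qquad
\Prb(\mathsf G,\mathsf D)=\Prb(\mathsf D,\mathsf G)=pm,
\qquad
p=\frac{k}{(2-m)A-k}.
\label{eq:pair}
\end{equation}
A first test finds a genuine object with probability $p$. The partner then has trap probability $m$, so unchecked use is optimal and the pair is worth $(2-m)A-k$. The first test therefore exactly breaks even. Larger clusters apply the same idea with a smaller $\mu$.

\begin{theorem}\label{thm:main}
Suppose \eqref{eq:standing} holds, and let $\alpha\triangleq\min\{1,A/H\}$.
\begin{enumerate}
\item There are a cluster and a number $t>0$ such that, for every $K\geq1$, a deployment of $K$ independent copies has a best response with attacker payoff zero,
\begin{equation}
T=1-(1-t)^K
\qquad\text{and}\qquad
\frac GT\leq\frac Hk\Bigl(1+\min\{1,2\sqrt\alpha\}\Bigr).
\label{eq:upper}
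\end{equation}
The pairs in \eqref{eq:pair} give $G/T=2H/k-1$ with $t\geq k^2/(2AH)$. For each $K$, an arbitrarily small perturbation of the cluster makes every best response yield values of $T$ and $G$ arbitrarily close to the unperturbed ones.
\item If $k\leq\min\{A,H\}/10$, every outcome satisfies
\[
G\geq\frac{HT}{k}\Bigl(1+\frac{\sqrt\alpha}{20}\Bigr)-2.
\]
\end{enumerate}
Thus, for $k\leq\min\{A,H\}/10$ and every $T\in(0,1)$,
\begin{equation}
\frac{HT}{k}\Bigl(1+\frac{\sqrt\alpha}{20}\Bigr)-2
\ \leq\ G^*(T)\ \leq\
\frac{HT}{k}\bigl(1+2\sqrt\alpha\bigr).
\label{eq:frontier}
\end{equation}
\end{theorem}

\noindent Nearly certain detection is available at roughly the single-object price per alert. The defender cannot obtain this outcome by announcing which clusters are live. The announcement would make the objects conditionally independent, and Proposition~\ref{prop:benchmarks}(ii) would apply. The money spent testing dead clusters is what keeps the attacker's continuation value at zero and makes it willing to take the next risk.

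Cluster size balances two losses. Each successful test gives away one genuine object without risk, a relative loss of about $1/r$. Each additional partner raises what the attacker stands to lose within the cluster and forces the bait to be diluted, a relative loss of about $rA/H$ in all. When $H\geq A$, the balance is struck near $r=\sqrt{H/A}$. Part (ii) shows that, up to a constant factor and an additive constant, no other correlation structure avoids this trade-off.

\begin{corollary}\label{cor:payoff}
Fix $A$, $H$ and $\delta\in(0,1)$. There is a constant $C$ such that the following holds for all sufficiently small $k$ and all $B,L$ with
\[
4H/k\leq B/L\leq2^{(1-\delta)H/k}.
\]
The defender's supremal payoff is at least $B/2$. Every screen-first outcome, and every outcome with conditionally independent objects, gives at most $CkB$.
\end{corollary}

\noindent Single-object bait is profitable when $B/L>H/k-1$. Over an exponentially wide range beginning at about four times that threshold, deterring verification secures a vanishing fraction of the attainable value. Any approximately optimal design must then have the attacker take a risk and afterwards return to testing.

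\section{Installed composition and unknown attackers}\label{sec:robustness}

Suppose now that the defender inherits $n$ objects, each independently a trap with probability $q\in(0,1)$. It controls only a joint appearance experiment $\sigma(s\mid\omega)$.

\begin{proposition}\label{prop:installed}
Suppose \eqref{eq:standing} holds, and take any outcome with values $(T,G)$. There is a sequence $\varepsilon_n$, tending to zero geometrically, with the following properties.
\begin{enumerate}
\item If $q>1-k/A$, some appearance experiment on the $n$ inherited objects has a best response with values $(1-\varepsilon_n)(T,G)$.
\item For every $q\in(0,1)$, some appearance experiment has a best response with alert probability $(1-\varepsilon_n)T$.
\end{enumerate}
\end{proposition}

\noindent Appearances alone can therefore create the required correlation. Part (i) cannot be extended to $q<1-k/A$. By testing everything, the attacker would earn $n[(1-q)A-k]$, so compromise would have to grow with $n$.

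The clusters in Theorem~\ref{thm:main} are tuned to a known attacker with a perfect test. To drop both assumptions, fix a non-empty finite menu of covert diagnostics. Each has a finite outcome set and can be applied to each object at most a fixed number of times. Given the states, results are independent across applications, and their distribution depends only on the diagnostic and the state of the tested object. An attacker \term{type} specifies $A>0$, $H>0$, a strictly positive cost for each diagnostic and the conditional outcome distributions. Types form a subset of a Euclidean space. Perfect tests are allowed, and \eqref{eq:standing} is not imposed.

\begin{theorem}\label{thm:robust}
For every compact set of types, there are finitely many two-object clusters and a constant $C$ such that deploying $K$ independent copies of each gives
\[
T\geq1-C/K
\]
for every $K\geq1$, every type in the set and every best response of that type.
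\end{theorem}

\noindent For each type there is a pair that is worth approaching, but only by an attacker prepared to take some risk. The attacker will not leave while such a pair remains untouched, and it cannot profitably work through many of them without being caught. Pairs aimed at other types may be exploited safely, which is why the theorem carries no guarantee like \eqref{eq:upper}. The experiment in Proposition~\ref{prop:installed}(ii) does not depend on the attacker's type, so it also implements this deployment, with probability tending to one, from inherited objects.

\section{Conclusion}\label{sec:conclusion}

With one object and a perfect test, fingerprinting is only a constraint on the defender. With many objects it is also an instrument, because the expense of finding the next opportunity removes the attacker's reason to protect it. When tests are cheap, using that instrument lowers the price of detection from exponential to linear in $H/k$.

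The analysis assumes that an alert ends the intrusion, that the attacker's gains are additive and that the defender can commit to a joint design. The efficient deployments use many decoys, and installation costs would limit their size. The constant multiplying $\sqrt\alpha$ in \eqref{eq:frontier} is not determined, nor is the least compromise needed against an attacker of unknown type.

\appendix
\section{Appendix: Proofs}\label{app:proofs}

Three observations are used repeatedly. Histories of probability zero are ignored.

\paragraph{Normalisation.} The bounds on arbitrary outcomes are preserved by averaging, so it suffices to prove them for one appearance and one pure best response. With a perfect test, a best response never repeats a test or uses an object found to be a trap. It uses every object found to be genuine before leaving or taking a risk, since otherwise earlier use would be strictly better. Moving each such use to just after the test changes neither payoffs nor the screen-first property. We may therefore assume that each object is \term{approached} at most once: either it is tested, and used at once if genuine, or it is used \term{blind}, without a test.

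\paragraph{Blind use.} Suppose a best response uses an object blind at history $x$, where its trap probability is $\mu_x$. The attacker could test first, leave if the object is a trap and otherwise proceed as before. This gains $H\mu_x-k$. Hence
\begin{equation}
\mu_x\leq m.
\label{eq:blind}
\end{equation}

\paragraph{Independent groups.} Suppose that, given the appearance, a group of objects is independent of all the others. Fix the states and potential test results of the others. Any strategy then induces a \term{stand-alone} strategy on the group, in which an alert elsewhere counts as leaving. The expected payoff from actions on the group is thus an average of stand-alone payoffs, and is at most the group's stand-alone value. This observation also holds for the diagnostics of Theorem~\ref{thm:robust}.

\subsection{Proposition \ref{prop:benchmarks}}

\begin{proof}
Let $N$ be the expected number of blind uses. By \eqref{eq:blind}, $T\leq mN$. Since $G\geq N-T$, part (i) follows.

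For part (ii), draw an independent copy $\omega'$ of the state vector. Let the attacker follow the sequence of tests and blind uses that its best response would choose if tests reported $\omega'$ and all blind uses succeeded. It still uses a tested object exactly when that object is really genuine. By independence, the probabilities of testing each object and of using it blind are unchanged, and so are the expected payoff and $T$. The new strategy is a mixture of fixed sequences, each of which must therefore be optimal.

Take one such sequence. If it has no blind use, $T=0$. Otherwise let $b$ be the last object it uses blind, with trap probability $\mu_b\leq m$. Consider testing $b$ at the outset, using it if genuine, and then following the sequence, leaving at $b$'s turn if $b$ is a trap. The gain is
\[
(1-\mu_b)A\,\Prb(\text{alert before }b)+H\,\Prb(\text{alert at }b)-k.
\]
This is non-positive, and the two probabilities sum to $T$.
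\end{proof}

\subsection{Theorem \ref{thm:barrier}}

\begin{proof}
\emph{Part (i).} Condition on a history at which the first risky use is about to occur. From there the attacker uses a fixed list of untested objects until it is caught or the list ends. Identify these objects with their positions, and let $\tau$ be the position of the first trap, with $\tau=\infty$ if there is none. Let $n'$ be the smaller of $n$ and the length of the list. It suffices to show that $\Prb(\tau\leq n')\leq k/\eta$.

Consider a deviation that first tests position $n'$. If that object is genuine, the attacker uses it and then follows the list. Apart from the cost of the test, this gains $A\geq\eta$ when $\tau<n'$ and zero otherwise. If it is a trap, the attacker runs the search below, which will be shown to gain at least $\eta$ in every state, again apart from the first test. The deviation then gains at least $\eta\Prb(\tau\leq n')-k$, and optimality gives the claim.

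\emph{The search.} Put $k'=k(1+1/R)$, $\beta=e^{-\theta A}$, $\gamma=e^{-\theta k'}$ and $M=\lceil H/A\rceil$. Equation \eqref{eq:theta} says that $\gamma=1/(2-\beta)$. Let $d$ be the lowest position so far found to be a trap, and call the untested positions below $d$ \term{open}. Every open position begins with weight one. Let $Z$ be the total weight of the open positions, so that initially $Z\leq n$. There are two operations.

A \term{split} tests the lowest open position $j$ at which cumulative weight reaches $\gamma Z$. If $j$ is a trap, the remaining open weight is below $\gamma Z$. If $j$ is genuine, the weights of the open positions below $j$ are multiplied by $\beta$. The remaining open weight is then at most
\[
Z-(1-\beta)\gamma Z=\gamma Z.
\]

A \term{sweep} repeatedly tests the highest open position until it finds a trap or has found $M$ genuine objects. It changes no weights, so it cannot increase $Z$.

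The attacker performs $R$ splits, then one sweep, and repeats. Each object found to be genuine is used at once. The search ends when a sweep finds $M$ genuine objects or no position is open. The attacker then uses the remaining positions below $d$ in order and leaves.

\emph{The gain.} Let $Y$ be $A$ times the number of genuine objects found above $\tau$, minus the search's testing costs to date. Both the deviation and the original strategy use every object below $\tau$. The final gain is therefore $Y+H$ if the search ends with $d=\tau$, and $Y$ otherwise.

Consider any moment at which $\tau$ is open. Suppose that $i$ splits have occurred, of which $l$ found a genuine object above $\tau$. The weight of $\tau$ is $\beta^l\leq Z\leq\gamma^in$, so
\[
Al\geq k'i-\theta^{-1}\ln n.
\]
At most $i/R$ sweep tests have found a trap. Each of the $f$ other sweep tests has found a genuine object above $\tau$. Thus
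\begin{equation}
Y\geq Al-ki-ki/R+(A-k)f\geq(A-k)f-\theta^{-1}\ln n.
\label{eq:account}
\end{equation}
If the search ends with $\tau$ open, then $f\geq M$, and the gain is at least $(1-k/A)H-\theta^{-1}\ln n$.

Otherwise the search ends with $d=\tau$. Just before $\tau$ is tested, or at the start if $\tau=n'$, we have $Y\geq-\theta^{-1}\ln n$. Every later test finds a genuine object, so at most $1+R+M$ tests remain, including that of $\tau$. The gain is at least
\[
H-k(1+R+M)-\theta^{-1}\ln n
\geq(1-k/A)H-(R+2)k-\theta^{-1}\ln n.
\]
By \eqref{eq:barrier-size}, the gain is at least $\eta$ in both cases.

\emph{Part (ii).} Take $n=\lceil2^{1+H/k}T/(1-T)\rceil$ numbered objects. With probability $1-T$, all are genuine. For each $\tau\in\{1,\ldots,n\}$, with probability $T/n$ the traps are exactly $\tau,\ldots,n$. Blind use in increasing order gives alert probability $T$ and $G\leq n$. We compare an arbitrary pure strategy with it.

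In a state where the alternative is caught, its gain is non-positive. Suppose instead that, in state $\tau$, it leaves after $j$ tests with $u$ objects below $\tau$ unused. Its gain is $H-Au-kj$. Given the terminal history, $u$ determines $\tau$, because $\tau$ is the $(u+1)$th unused object. Histories without an alert branch only at tests, so the numbers $2^{-j}$ sum to at most one over the terminal histories at which the attacker leaves. Using $y\leq k2^{y/k}$ for all real $y$, and $A>k$, the states with traps contribute at most
\[
\frac Tn\,k\,2^{H/k}\sum_{u\geq0}2^{-Au/k}
\leq\frac Tn\,k\,2^{1+H/k}\leq k(1-T)
\]
to the expected gain.

If the alternative tests an object or leaves one unused in the all-genuine state, it loses at least $k$ there, and its expected gain is non-positive. If it does neither, it uses all objects blind in some order. It is then caught whenever there is a trap and again gains nothing.

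\emph{The limit.} Let $R=\lceil\sqrt{H/k}\rceil$, so that $k'/k\to1$ and $Rk\to0$. Equation \eqref{eq:theta} gives $\theta k'<\ln2$. For any $y\in(0,\ln2)$, we have $e^y+e^{-yA/k'}<2$ for small $k$, which gives $\theta k'>y$. Hence $\theta k\to\ln2$. Apply part (i) with $\eta=2k/T$ and the largest admissible $n$. Then $G^\circ(T)\geq nT/2$ and $\log_2n=(1+o(1))H/k$. Part (ii) supplies the matching upper bound.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\begin{proof}[Proof of part (i)]
Fix $r\geq1$ and set
\[
\mu=\frac{k}{H+(r-1)A}\leq m.
\]
Let $W_j$ be the stand-alone value of $j$ unapproached members of a cluster known to be live. Then $W_0=0$ and $W_j\leq jA$. With $j$ members remaining, testing one and using one blind give, respectively,
\[
(1-\mu)A+W_{j-1}-k
\qquad\text{and}\qquad
(1-\mu)A+W_{j-1}-\mu(H+W_{j-1}).
\]
For $j\leq r$ the second is at least the first, and by \eqref{eq:standing} the first exceeds $W_{j-1}$. Blind use of all remaining members is therefore optimal, and $0=W_0<W_1<\cdots<W_r$.

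Set $p=k/(A+W_r)$ and $\lambda=p/(1-\mu)$. Since $p<k/A<1-m\leq1-\mu$, we have $\lambda\in(0,1)$. The first member approached is genuine with probability $p$. After $i$ tests that all found traps, the next member is genuine with some probability $p_i\leq p$. We show by backward induction on $i$ that the stand-alone value at each such history is zero. This is clear when no member remains. Otherwise a test gives
\[
p_i(A+W_{r-i})-k\leq0,
\]
with equality exactly when $i=0$, and blind use gives
\[
p_i(A+W_{r-i})-(1-p_i)H\leq k-(1-p)H<0.
\]
The cluster thus has stand-alone value zero. That value is attained by the following \term{routine}: test one member, abandon the cluster if it is a trap, and otherwise use it and then use the other members blind.

With $K$ independent clusters, no strategy earns more than zero from any of them. Applying the routine to each in turn earns zero and is a best response. One application has alert probability and expected compromise
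\[
t=p\bigl[1-(1-\mu)^r\bigr],
\qquad
g=p\Bigl[1+\sum_{j=1}^r(1-\mu)^j\Bigr]=p+\frac{1-\mu}{\mu}\,t.
\]
The $i$th cluster is reached with probability $(1-t)^{i-1}$. Hence $T=1-(1-t)^K$ and
\begin{equation}
\frac GT=\frac gt=\frac1{1-(1-\mu)^r}+\frac1\mu-1
\leq\Bigl(1+\frac1r\Bigr)\frac1\mu
=\frac1k\Bigl[H+\frac{H-A}{r}+Ar\Bigr],
\label{eq:ratio}
\end{equation}
where the inequality uses $(1-\mu)^r\leq1/(1+r\mu)$.

For $r=1$ the cluster is \eqref{eq:pair}, the ratio equals $2H/k-1$, and $t=pm\geq k^2/(2AH)$. This proves \eqref{eq:upper} when $2\sqrt\alpha\geq1$. Otherwise $H>4A$. Choose $r$ with $r(r-1)\leq H/A-1\leq r(r+1)$. Then $|(H-A)/r-Ar|\leq A$, so
\[
\Bigl(\frac{H-A}{r}+Ar\Bigr)^2\leq4A(H-A)+A^2\leq4AH,
\]
and \eqref{eq:ratio} gives \eqref{eq:upper}.

To remove ties, first lower $\mu$ slightly and recompute $p$ and $\lambda$. The only optimal pure stand-alone strategies are now leaving at once and the routine, up to the order of the members. A best response must induce one of these on every cluster. It cannot begin a new cluster while a live one is unfinished: with positive probability both would be found live, and an alert would then leave one of them unfinished with positive probability. Every best response therefore applies the routine to one cluster at a time and leaves only between clusters. Now raise $\lambda$ slightly. There are finitely many normalised pure strategies, so every best response still has this form. Each application of the routine now has strictly positive value, so the attacker continues until it is caught or has approached all $K$ clusters. The resulting $T$ and $G$ are continuous in $(\lambda,\mu)$.
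\end{proof}

\begin{proof}[Proof of part (ii)]
Consider the decision tree of a normalised pure best response. For a node $x$ at which an object $b_x$ is used blind, let $\pi_x$ be the probability of reaching $x$, and define its \term{slack} as $\xi_x=1-\mu_x/m\in[0,1]$. Put $N=\sum_x\pi_x$ and $S=\sum_x\pi_x\xi_x$, and let $F$ be the expected number of tests that find a genuine object. Then
\begin{equation}
N=\frac Tm+S,
\qquad
G=F+N-T=\frac Tm+F+S-T.
\label{eq:decomposition}
\end{equation}
We show that $F$ and $S$ cannot both be small.

\emph{Segments.} Delete every edge of the tree on which a test finds a genuine object, and ignore edges on which an alert occurs. What remains is a union of disjoint paths. Each starts at the root or just after a genuine test result, so the probabilities of reaching their starting points sum to $1+F$.

Divide the blind nodes on each path into consecutive \term{segments}. A new segment begins at the first blind node whose reach probability is below $9/10$ of that of the current segment's first node. Writing $\pi_I$ for the reach probability of the first node of segment $I$, a geometric series gives
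\begin{equation}
\sum_I\pi_I\leq10(1+F).
\label{eq:segments}
\end{equation}
Call a blind node \term{tight} if $\xi_x\leq1/10$. The other blind nodes have total reach probability at most $10S$.

\emph{Testing the later object.} Let $x$ precede $y$ in one segment, with both tight. Put $\rho=\pi_y/\pi_x\geq9/10$ and
\[
g_{xy}=\Prb(b_x\text{ is a trap and }b_y\text{ is genuine}\mid x).
\]
Consider this deviation at $x$. Test $b_y$, and continue as before if it is genuine. If it is a trap, test $b_x$ as well and continue as before, except that the attacker leaves instead of using either object when it is known to be a trap.

Conditional on $x$, the second test is needed with probability at most $1-\rho+\rho\mu_y$. The deviation avoids an alert at $x$ with probability $\mu_x-g_{xy}$ and an alert at $y$ with probability $\rho\mu_y$. It forgoes no genuine object. Optimality therefore requires
\[
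H(\mu_x-g_{xy})+H\rho\mu_y\leq k+k(1-\rho+\rho\mu_y).
\]
Since $\mu_x,\mu_y\geq0.9m$ and $H-k\geq0.9H$,
\[
Hg_{xy}\geq H\mu_x+(H-k)\rho\mu_y-k(2-\rho)\geq(0.9+0.729-1.1)k>k/2.
\]
Thus $g_{xy}\geq m/2$.

\emph{Testing the earlier object.} Suppose a tight node $x$ is followed by $j$ tight nodes $y$ in its segment. Consider testing $b_x$ at $x$ and continuing as before if it is genuine. If it is a trap, the attacker tests those $j$ objects $b_y$, uses the genuine ones and leaves. The gain is
\[
H\mu_x-k+\sum_y(Ag_{xy}-k\mu_x)\geq-k\xi_x+jm(A/2-k).
\]
This must be non-positive. As $k\leq A/10$, we obtain $\xi_x\geq0.4jA/H\geq0.4\alpha j$. If segment $I$ has $u_I$ tight nodes, summing over them gives
\begin{equation}
S\geq\sum_I0.9\,\pi_I\cdot0.4\,\alpha\,\frac{u_I(u_I-1)}2
=0.18\,\alpha\sum_I\pi_Iu_I(u_I-1).
\label{eq:slack}
\end{equation}

\emph{Combining the bounds.} Let $z=\alpha^{-1/2}\geq1$. Every integer $u\geq0$ satisfies $u\leq1+z+u(u-1)/(4z)$, because $u-1\leq z+(u-1)^2/(4z)$ when $u\geq1$. By \eqref{eq:segments} and \eqref{eq:slack},
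\[
N\leq10S+\sum_I\pi_Iu_I
\leq10S+20z(1+F)+\frac{zS}{0.72}
\leq20z(1+F+S).
\]
Hence $F+S\geq\sqrt\alpha\,T/(20m)-1$. Substituting in \eqref{eq:decomposition} and using $T\leq1$ proves part (ii).

The lower bound in \eqref{eq:frontier} follows at once. For the upper bound, take $K$ large in part (i) and scale the outcome down to the required $T$.
\end{proof}

\subsection{Corollary \ref{cor:payoff}}

\begin{proof}
Pairs give the defender at least $T(B-2LH/k)\geq TB/2$, with $T$ arbitrarily close to one. Proposition~\ref{prop:benchmarks}(ii) bounds the payoff from independent objects. For screen-first outcomes, take $\eta=\min\{A,\delta H/2\}$, $R=\lceil\sqrt{H/k}\rceil$ and $n=\lceil2^{(1-\delta)H/k}\rceil$. Since $\theta k\to\ln2$, condition \eqref{eq:barrier-size} holds for small $k$. Theorem~\ref{thm:barrier} and $Ln\geq B$ then give
\[
BT-LG\leq BT-Ln\max\{0,T-k/\eta\}\leq Bk/\eta.\qedhere
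\]
\end{proof}

\subsection{Proposition \ref{prop:installed}}

\begin{proof}
Let the given deployment have $j$ objects, joint distribution $\nu(\omega,s)$ and state marginal $\nu(\omega)$. Let $P$ be the distribution of $j$ inherited objects, and take $0<\delta<\min_\omega P(\omega)$. Form $\lfloor n/j\rfloor$ disjoint blocks of $j$ objects. Independently across blocks, flag a block in state $\omega$ and assign it appearance $s$ with probability $\delta\nu(\omega,s)/P(\omega)$. Announce the first flagged block and its appearance, or that there is none. The latter event has probability $\varepsilon_n=(1-\delta)^{\lfloor n/j\rfloor}$.

Given the announcement, the blocks and leftover objects are independent. The announced block has distribution $\nu(\cdot\mid s)$. Blocks known to be unflagged have distribution $(P-\delta\nu)/(1-\delta)$, and all other objects retain their prior.

For part (i), $1-q<k/A$. For small $\delta$, chosen independently of $n$, every object outside the announced block is therefore genuine with probability below $k/A$, even conditional on the states of all other objects. Approaching it by a test has negative expected payoff, and by \eqref{eq:standing} so does using it blind. The outside objects form an independent group with stand-alone value zero. It is thus optimal to ignore them and play the given best response on the announced block.

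For part (ii), also disclose the states of all outside objects. This reveals nothing about the announced block. Whatever its payoffs and diagnostics, the attacker takes the disclosed genuine objects before running any risk and otherwise faces exactly the given deployment.
\end{proof}

\subsection{Theorem \ref{thm:robust}}

\begin{proof}
There are finitely many pure stand-alone strategies for a pair, and the set is the same for every type. Call such a strategy \term{active} if it does not leave at once, and \term{safe} if its alert probability is zero.

\emph{A pair for each type.} Fix a type. We find a pair with positive stand-alone value on which every active safe strategy has negative payoff. Let $k_0>0$ be the minimum of $A$ and the diagnostic costs, and choose
\[
0<\mu<\frac{k_0^2}{4A(A+H)}.
\]
Say that an object is \term{certified} once it has produced a test result that is impossible for a trap. For $\lambda\in(0,1]$, all four state vectors have positive probability. A strategy is then safe exactly when it uses only certified objects, and the set of safe strategies does not depend on $\lambda$.

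For $\lambda\in[0,1]$, let $f(\lambda)$ be the highest payoff among the active strategies in that set. The function $f$ is continuous. Each such strategy begins with a test, so $f(0)\leq-k_0$. If $f(1)<0$, take $\lambda=1$; the value is positive because $\mu<A/(A+H)$ makes blind use profitable.

Otherwise let $\lambda_0>0$ be the first zero of $f$, and take an active safe strategy with payoff zero at $\lambda_0$. Let $E$ be the event that it certifies an object. It pays at least $k_0$ and earns at most $2A$, and only on $E$, so $\Prb(E)\geq k_0/(2A)$. At the first certification its continuation payoff is at most $2A-k_0$, since it must either test again or forgo the other object.

Modify the strategy at that point to use the certified object and then the other one. On $E$, the other object can be a trap only if the pair contains exactly one trap, an event of probability at most $2\mu$. The modification gains at least
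\[
k_0\Prb(E)-2\mu(A+H)>0.
\]
The stand-alone value is therefore positive at $\lambda_0$. By continuity it is positive at a slightly smaller $\lambda$, where $f(\lambda)<0$, as required.

\emph{Finitely many pairs.} For this pair, let $u(\psi)$ and $t(\psi)$ be the payoff and alert probability of a pure stand-alone strategy $\psi$. By finiteness, there are constants $c,\delta>0$ with
\begin{equation}
u(\psi)<c\,t(\psi)-\delta\qquad\text{for every active }\psi.
\label{eq:lure}
\end{equation}
To see this, choose $\delta$ small enough for the safe strategies and then $c$ large enough for the rest. Both $u(\psi)$ and $t(\psi)$ are continuous in the type. Hence \eqref{eq:lure} and positivity of the value hold throughout a neighbourhood of the type. Finitely many such neighbourhoods cover the compact set. Deploy $K$ independent copies of each corresponding pair.

\emph{Detection.} Fix a type, a best response and the $K$ pairs associated with a neighbourhood containing that type. The attacker could ignore those pairs and obtain the stand-alone value of all the other objects, and it cannot earn more than that value from the other objects. Its expected payoff from the $K$ pairs is therefore non-negative. Let $X$ be the number of them that it tests or uses. Applying \eqref{eq:lure} to the strategy induced on each pair and summing gives
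\[
0\leq cT-\delta\,\E[X].
\]
An untouched pair is independent of the history and has positive value, so a best response never leaves while one remains. Thus $X=K$ whenever there is no alert. It follows that $K(1-T)\leq\E[X]\leq c/\delta$. Take $C$ to be the largest value of $c/\delta$ over the finite cover.
\end{proof}

\end{document}
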